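# Complexity recovery in spike and slab regression with many weak effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior model size in spike and slab regression is commonly read as an estimate of the number $p_0$ of nonzero coefficients. We determine what it estimates when each coefficient is too small to be detected and the coefficients need not resemble draws from the slab. We assume normal errors of known variance, a correlated design whose signal-to-noise ratio is bounded in every direction, and a fixed list of coefficients with sub-Gaussian tails, placed with random signs and positions. The prior has two components, and its slab variance ranges over a suitable compact interval. We prove that the posterior model size is asymptotic to $p^*=3(\sum_k\beta_k^2)^2/\sum_k\beta_k^4$ whenever an explicit fourth-order functional of the design diverges. Otherwise no estimator of $p^*$ is uniformly consistent. Above this threshold, $p_0$ is therefore recovered exactly when the kurtosis of the nonzero coefficients tends to three, and coefficients of equal magnitude are counted three times. For designs with independent $\pm1$ entries and error variance of order $p_0$, the result holds for a fixed coefficient vector throughout the range $p^{1/4}p_0^{1/2}\ll n\ll p_0/\log p$.

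*Keywords:* Complexity parameter; Kurtosis; Misspecification; Polygenicity; Two-component prior

## 1. Introduction

The priors of Mitchell and Beauchamp (1988) and George and McCulloch (1993) assign each regression coefficient to a slab with probability $\varpi$, and to a spike at or near zero otherwise. Once the complexity parameter $\varpi$ has its own prior, the posterior offers an answer to two questions: which variables matter, and how many. In genetics the second question is of interest in its own right. The posterior of $\varpi$ is reported as the polygenicity of a trait, although most of the contributing variants cannot be identified (Guan and Stephens, 2011; Zeng et al., 2018).

Ishwaran and Rao (2011) studied the two-component prior with $\varpi$ uniform and the number of variables $p$ fixed. Alongside their oracle property, they observed (Remark 5) that under orthogonality the posterior mean of $\varpi$ approaches a value close to the true complexity $p_0/p$. They called this complexity recovery. It occurs there because the true model is selected. Selection consistency has since been established for $p\gg n$ (Narisetty and He, 2014; Castillo et al., 2015; Song and Liang, 2023). These results need detectable coefficients and many more observations than active variables.

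A second line of work estimates the law of i.i.d. coefficients without selecting them. The guarantees for likelihood methods require $n$ to be at least of order $p$ (Mukherjee et al., 2023; Fan et al., 2023; Lee and Deb, 2026). The closest work to ours is Fan et al. (2026). They show that a method of moments estimates the $k$th moment when $n\ge p^{1-c(k)}$, with an exponent that is not sharp, and that $n\ge p^{1-o(1)}$ is the right order for the whole law. None of these results describes the spike and slab posterior when $n\ll p_0$, particularly if the slab has the wrong shape.

Our main result (Theorem 1 of Section 3) gives its frequentist limit in the weak-effect setting of Section 3.1, which includes such sample sizes. The posterior of $p\varpi$ concentrates around $3p_0/\kappa$, where $\kappa$ is the kurtosis of the nonzero coefficients. The design may be correlated or singular, and $p_0/p$ may tend to zero. Within this setting, the only requirement on sample size is that a number $N$, built from the fourth powers of the correlations, diverges. Theorem 2 shows that every method needs this requirement.

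The limit has been met before as a descriptive measure. O'Connor et al. (2019) defined an effective number of associated variants through fourth moments, and estimated it by a moment method. Our theorem shows that the two-component posterior estimates this kind of quantity. It can also be viewed as a fourth-order counterpart of the robustness of Gaussian likelihood estimates of variance components (Jiang et al., 2016; Dicker and Erdogdu, 2016). In those papers the likelihood is explicit, whereas here it is a sum over $2^p$ models.

Section 2 describes the model and the prior. Section 3 gives the conditions, three lemmas, and the theorems that follow from them. Section 4 discusses the results. Proofs are in the Appendix.

## 2. Spike and slab regression

The data follow the linear model

$$y=X\beta_0+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,\sigma^2I_n),\qquad \sum_{i=1}^n x_{i,k}^2=n\quad(1\le k\le p),\tag{1}$$

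with $\sigma^2$ known. All of $p$, $X$, $\beta_0$ and $\sigma^2$ may depend on $n$. Let $\alpha_0$ be the support of $\beta_0$, and put

$$p_0=\#\alpha_0,\qquad \lambda=p_0/p,\qquad \rho=n/\sigma^2,\qquad C_n=n^{-1}X^TX=(r_{jk}).$$

Some arrangements of the coefficients defeat every method. Opposite coefficients on two identical columns, for example, leave no trace in $y$. We therefore write $P_{\beta_0}$ for the law of $y$ when the entries of $\beta_0$ are assigned to the columns by a uniform random permutation, with independent uniform signs. A statement whose $P_{\beta_0}$-probability tends to one holds with high probability for all but a vanishing fraction of the arrangements. For symmetric random designs this randomization can be dropped (Corollary 1).

### 2.1. The two-component prior

We use the hierarchy

$$\begin{aligned}
&(y\mid\beta)\sim \mathrm N(X\beta,\sigma^2I_n),\qquad (\beta_k\mid\gamma_k)\overset{\text{ind}}\sim \mathrm N(0,\gamma_k),\\
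&(\gamma_k\mid\varpi,W)\overset{\text{iid}}\sim(1-\varpi)\delta_w+\varpi\delta_W,\\
&\varpi\sim\text{Uniform}[0,1],\qquad W\sim f\quad\text{independently}.
\end{aligned}\tag{2}$$

The spike variance $w\ge0$ is given. The density $f$ is fixed, is supported on $[W_1,W_2]\subset(0,\infty)$, and is bounded away from zero and infinity there. Up to a change of units, this is the prior of Ishwaran and Rao (2011), except that the slab variance is learned from the data. We write $\Pi(\cdot\mid y)$ for the posterior and $\alpha=\{k:\gamma_k=W\}$ for the model.

### 2.2. Effective complexity

**Definition 1.** The effective model size and the effective slab variance of $\beta_0\ne0$ are

$$p^*=\frac{3\left(\sum_k\beta_{0,k}^2\right)^2}{\sum_k\beta_{0,k}^4},\qquad W^*=\frac{\sum_k\beta_{0,k}^4}{3\sum_k\beta_{0,k}^2}.$$

The effective complexity is $\varpi^*=p^*/p$.

Thus $p^*=3p_0/\kappa$, where $\kappa=p_0\sum_k\beta_{0,k}^4/(\sum_k\beta_{0,k}^2)^2\ge1$ is the kurtosis of the nonzero coefficients.

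## 3. The limit of the posterior complexity

### 3.1. Conditions

For a fixed constant $a<\infty$, we assume that

$$\rho\log p\to0,\tag{3}$$

$$\lambda\rho\,\|C_n\|\le a,\tag{4}$$

$$p_0\to\infty,\qquad p_0\le \frac p4,\qquad \frac1{p_0}\sum_{k\in\alpha_0}e^{\beta_{0,k}^2/a}\le2,\qquad \frac1{p_0}\sum_{k\in\alpha_0}\beta_{0,k}^2\ge\frac1a,\tag{5}$$

$$w/\lambda\to0,\qquad W^*\text{ stays in a compact subset of }(W_1,W_2).\tag{6}$$

Here $\|\cdot\|$ is the operator norm. Condition (3) makes the effects weak. Condition (4) bounds the ratio of signal variance to error variance in every direction of $\mathbb R^n$, and no lower bound on eigenvalues is imposed. Condition (5) fixes the scale of the nonzero coefficients but not their shape. Condition (6) says that the spike explains a negligible share of the variance and that $f$ covers the relevant scale.

The information in the design is measured by

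$$N_1=\lambda^2\rho^2\sum_{j,k}r_{jk}^2,\qquad N=\lambda^2\rho^4\sum_{j,k}r_{jk}^4.\tag{7}$$

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

**Remark 1.** No single coefficient can be detected under these conditions. Setting $\beta_{0,k}$ to zero in (1) changes the law of $y$ by at most $|\beta_{0,k}|\rho^{1/2}$ in total variation. By (3) and (5), this tends to zero uniformly in $k$.

### 3.2. The main result

For a symmetric law $g$ with moments $m_k(g)$, let $Q_g$ be the law of $y$ when the coefficients are i.i.d. from $g$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{TV}$ for total variation distance. The first lemma bounds the contribution of each moment to the divergence.

**Lemma 1.** *Assume (3) and fix $B<\infty$. Let $g,g'$ be symmetric laws, and write $|m_k(g)-m_k(g')|=\lambda\delta_k$. Suppose that, for all even $k\ge2$, both $k$th moments are at most $(Bk)^{k/2}$ and $\delta_k\le\delta(Bk)^{k/2}$. Then for large $n$,*

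$$\mathrm{KL}(Q_g,Q_{g'})\le C\left(N_1\delta_2^2+N\delta_4^2+\rho^2N\delta^2\right).$$

The second lemma replaces the fixed list of coefficients by an i.i.d. sample. Let $g_0=(2p)^{-1}\sum_k(\delta_{\beta_{0,k}}+\delta_{-\beta_{0,k}})$.

**Lemma 2.** *Under (3)–(5), $\mathrm{TV}(P_{\beta_0},Q_{g_0})\le C\rho^{1/2}+4/p$ for large $n$.*

For the third lemma, attach to each $g$ the normalized cumulants $\theta_1=m_2/\lambda$ and $\theta_2=(m_4-3m_2^2)/(3\lambda)$. Let $\theta^*$ be their value at $g_0$. For the law of $\beta_k$ given $(\varpi,W)$ in (2), they are

$$\theta_1=\frac{w+\varpi D}{\lambda},\qquad \theta_2=\frac{\varpi(1-\varpi)D^2}{\lambda},\qquad D=W-w.\tag{8}$$

Write $Q_\theta$ for the corresponding law of $y$, and set $\Delta=\theta-\theta^*$. Let $G=\rho C_n$, $u=\sigma^{-2}X^Ty$ and $s_j^2=\rho+\lambda\theta_1^*(G^2)_{jj}$, and define

$$U=\lambda\sum_j(u_j^2-s_j^2),\qquad T=\frac\lambda3\sum_j(u_j^4-6s_j^2u_j^2+3s_j^4),\qquad \mathcal K=\{y:\max_j|u_j|\le1\}.$$

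Hermite statistics of this type, and the power sums in (7), also underlie the estimator of Fan et al. (2026). What we need from them is an exponential deviation bound that is uniform in the sparsity.

**Lemma 3.** *Assume (3)–(6) and fix $A<\infty$. For large $n$, all $\varpi\le A\lambda$, all $W\in[W_1,W_2]$ and all $R\ge1$,*

$$Q_\theta\left\{y\in\mathcal K,\ |U-\Delta_1N_1|>C\left(\sqrt{RN_1}+R\right)\right\}\le Ce^{-R}.\tag{9}$$

*If in addition $\rho\Delta_1^2N_1\le R\le N$, then*

$$Q_\theta\left\{y\in\mathcal K,\ |T-\theta_2N|>C\left(\sqrt{RN}+\rho^3N\right)\right\}\le Ce^{-R}.\tag{10}$$

The lemmas fit together as follows. By Lemma 1, the two-component law that matches the second and fourth moments of $g_0$ loses at most order $\rho^2N$ in expected log-likelihood. This bound may grow like a power of $p$, so tests based on variances alone would not be enough. By Lemma 3, however, a fixed error in the fourth cumulant costs order $N$. Since $\rho\to0$, the posterior matches the two moments, whatever the shape of $g_0$.

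**Theorem 1.** *Assume (1) and (3)–(6), and suppose that $N\to\infty$. Under the prior (2), the following hold in $P_{\beta_0}$-probability.*

(i) *For every $M_n\to\infty$,*

$$\Pi\left\{\Big|\frac{p\varpi}{p^*}-1\Big|+\Big|\frac W{W^*}-1\Big|>M_n\Big(N^{-1/2}+\rho+\frac w\lambda\Big)\ \Big|\ y\right\}\to0.$$

(ii) *$p\,\mathbb E(\varpi\mid y)/p^*\to1$ and $\mathbb E(\#\alpha\mid y)/p^*\to1$.*

*In particular, $\mathbb E(\varpi\mid y)/(p_0/p)\to1$ if and only if $\kappa\to3$.*

**Remark 2.** If the nonzero coefficients have equal magnitude, the posterior reports $3p_0$ variables. If their kurtosis is six, it reports $p_0/2$. In both cases, equal-tailed credible intervals for $p\varpi$ of any fixed level exclude $p_0$ with probability tending to one.

**Remark 3.** Since $p^*\le3p_0$, one third of the posterior model size is, to first order, a lower bound for $p_0$ whatever the value of $\kappa$.

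### 3.3. Sharpness

The next result shows that the condition $N\to\infty$ cannot be weakened. It also gives a range in which the lower bound of Remark 3 cannot be improved.

**Theorem 2.** *Assume (1) and (3)–(6).*

(i) *There is $c>0$ with the following property. Let $p_0^{-1}\le\delta\le c\min(1,N^{-1/2})$. There are vectors $\beta,\beta'$, with $p_0$ and $\lfloor(1-\delta)p_0\rfloor$ nonzero entries and satisfying (4)–(6) with possibly different constants, such that for large $n$ every estimator $\hat p$ has*

$$\max_{b\in\{\beta,\beta'\}}P_b\left\{|\hat p/p^*(b)-1|>\delta/2\right\}\ge1/3.$$

(ii) *Suppose that $\rho^2N\to0$. Let $\beta'$ have $\lceil p^*/3\rceil$ nonzero entries of equal magnitude, with $\|\beta'\|_2=\|\beta_0\|_2$. Then $\mathrm{TV}(P_{\beta_0},P_{\beta'})\to0$.*

Thus, within our conditions, the posterior is consistent for $p^*$ whenever uniformly consistent estimation is possible. Its rate is optimal when $\rho+w/\lambda=O(N^{-1/2})$.

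**Corollary 1.** *Let $X$ have independent uniform $\pm1$ entries, and let $\beta_0$ in (1) be nonrandom. Assume (5), (6), $\sigma^2\asymp p_0$ and $n\log p=o(p_0)$. If*

$$n\big/\big(p^{1/4}p_0^{1/2}\big)\to\infty,$$

*then the conclusions of Theorem 1 hold in probability under the joint law of $(X,y)$. If this ratio is bounded, no estimator of $p^*$ is consistent uniformly over the vectors that satisfy these conditions.*

**Remark 4.** The range in Corollary 1 is nonempty once $p_0\gg p^{1/2}\log^2p$. Throughout that range there are fewer observations than active variables.

## 4. Discussion

The complexity parameter plays two different roles. With strong signals, as in Ishwaran and Rao (2011), the posterior finds the active variables and counts them. With many weak signals it still concentrates, but its location is set by the second and fourth moments of the coefficients. A narrow posterior for $\varpi$ is then evidence about $p^*$. Turning it into a statement about $p_0$ requires knowing $\kappa$, and Theorem 2(ii) gives a range in which the data cannot supply that knowledge.

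Our proofs use normal errors of known variance, a compact range for the slab variance, and the bound (4). We do not know whether the term $\rho$ in Theorem 1(i) is sharp. In the setting of Corollary 1, the behavior of the posterior for $n$ of order $p_0/\log p$ or larger, but still too small for selection, remains open.

## Appendix. Proofs

Divide $y$ and $X$ by $\sigma$. The errors are then standard normal, the columns $x_j$ satisfy $|x_j|^2=\rho$, and we have $G=X^TX$ and $u=X^Ty$. Here $|\cdot|$ is the Euclidean norm, and $\circ$ will denote the entrywise product. Since $|G_{jk}|\le\rho$ and $\lambda\|G\|\le a$,

$$\lambda(G^2)_{jj}\le a\rho,\qquad \lambda\|G\circ G\|\le a\rho,\qquad N\le\rho^2N_1,\qquad N_1\le a\rho p_0.\tag{11}$$

The second bound uses Schur's inequality $\|G\circ G\|\le\|G\|\max_jG_{jj}$.

Let $\phi$ be the $\mathrm N(0,I_n/2)$ density and $\mathcal W$ the quadratic Wasserstein distance. If a continuous path of densities satisfies $\partial_th_t+\operatorname{div}J_t=0$, then

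$$\mathcal W(h_0,h_1)\le\int_0^1\Big(\int|J_t|^2/h_t\Big)^{1/2}dt\tag{12}$$

(Ambrosio et al., 2008, Theorem 8.3.1). Convexity of $\mathrm{KL}$, applied to an optimal coupling, and Pinsker's inequality give

$$\mathrm{KL}(h_0*\phi,h_1*\phi)\le\mathcal W(h_0,h_1)^2,\qquad \mathrm{TV}(h_0*\phi,h_1*\phi)\le\mathcal W(h_0,h_1).\tag{13}$$

We use half of the error variance in (12) and the other half in (13). The link between matching moments and smoothed transport distances is known in fixed dimension (Chen and Niles-Weed, 2022). For $e\sim\phi$, the ratios $\ell_j(\tau)=\phi(e-\tau x_j)/\phi(e)$ satisfy

$$\mathbb E\,\ell_j(\tau)\ell_l(\tau')=\exp(2\tau\tau'G_{jl}).\tag{14}$$

**Proof of Lemma 1.** Put $\nu=g'-g$. Let $h_t$ be the density of $X\beta+e$ when the $\beta_j$ are i.i.d. from $g+t\nu$. Because $\nu$ has total mass zero,

$$\partial_th_t(y)=\sum_j\mathbb E\int\big\{\phi(y-X\beta-(b-\beta_j)x_j)-\phi(y-X\beta)\big\}\,\nu(db).$$

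The continuity equation therefore holds with

$$\frac{J_t(y)}{h_t(y)}=\mathbb E\Big[\sum_jx_j\int\!\int_0^{b-\beta_j}\ell_j(\tau)\,d\tau\,\nu(db)\ \Big|\ X\beta+e=y\Big].$$

Let $c_k(z)=\int(b-z)^k\nu(db)$. Apply Jensen's inequality and (14), and expand the exponential, to obtain

$$\int\frac{|J_t|^2}{h_t}\le\sum_{k\ge1}\frac{2^{k-1}}{k\,k!}\sum_{j,l}G_{jl}^k\,\mathbb E\{c_k(\beta_j)c_k(\beta_l)\}\le\sum_{k\ge1}\frac{2^k}{k!}\,\mathbb E c_k(\beta_1)^2\sum_{j,l}|G_{jl}|^k.$$

The interchanges are valid for small $\rho$ because $g$ and $g'$ are sub-Gaussian.

By symmetry, $c_1=0$. For $k=2,3$ we have $\mathbb Ec_k^2\le C\lambda^2\delta_2^2$. For $k=4,5$ we have $\mathbb Ec_k^2\le C\lambda^2(\delta_2^2+\delta_4^2)$. These four terms contribute at most $C(N_1\delta_2^2+N\delta_4^2)$. For every $k$, the binomial theorem gives $\mathbb Ec_k^2\le\lambda^2\delta^2(8Bk)^k$. The remaining terms thus contribute at most

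$$N\delta^2\sum_{k\ge6}C^k\rho^{k-4}\le C\rho^2N\delta^2.$$

Now use (12) and (13). □

**Proof of Lemma 2.** Comparisons between permutation mixtures and product mixtures are studied for sequence models by Han and Niles-Weed (2024). Here we use a transport argument.

Let $v$ list the $|\beta_{0,k}|$ in decreasing order, and let $v'$ do the same for an i.i.d. sample of size $p$ from $g_0$. Then $P_{\beta_0}=P_v$ and $Q_{g_0}=\mathbb EP_{v'}$. By Chebyshev's inequality, $v'$ has more than $p/2$ nonzero entries with probability at most $4/p$. Fix $v'$ outside this event and put $v_t=(1-t)v+tv'$.

Let $h_t$ be the density of $\sum_{i\le p/2}\xi_iv_{t,i}x_{\pi(i)}+e$, where $\xi$ and $\pi$ are the random signs and permutation. Its flux is $\sum_i(v_i'-v_i)J_{t,i}$, where

$$J_{t,i}(y)=\mathbb E\Big\{\xi_ix_{\pi(i)}\,\phi\Big(y-\sum_{l\le p/2}\xi_lv_{t,l}x_{\pi(l)}\Big)\Big\}.$$

Condition on $(\xi_l,\pi(l))$ for $l\le p/2$, $l\ne i$, and let $z$ be $y$ minus the contribution of these terms. Then $\pi(i)$ is uniform on a set $F$ of size at least $p/2$. With $b=v_{t,i}$, the conditional versions of $J_{t,i}$ and $h_t$ are

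$$\frac{e^{-b^2\rho}\phi(z)}{\#F}\sum_{j\in F}x_j\sinh(2bx_j^Tz)\qquad\text{and}\qquad\frac{e^{-b^2\rho}\phi(z)}{\#F}\sum_{j\in F}\cosh(2bx_j^Tz).$$

The latter is at least $e^{-b^2\rho}\phi(z)$. Also, $b^2\rho\le a\rho\log(2p)\to0$. Joint convexity of $(J,h)\mapsto|J|^2/h$, together with (14) and (11), gives

$$\int\frac{|J_{t,i}|^2}{h_t}\le\frac{C}{p^2}\sum_{j,l}G_{jl}\sinh(2b^2G_{jl})\le\frac{Cb^2N_1}{p_0^2}\le\frac{Cb^2\rho}{p_0}.$$

By the triangle inequality, (12) and (13),

$$\mathrm{TV}(P_v,P_{v'})\le C(\rho/p_0)^{1/2}\sum_i|v_i^2-v_i'^2|.$$

Both lists are ordered, so the last sum equals $\int_0^\infty|k(\tau)-k'(\tau)|\,d\tau$, where $k(\tau)=\#\{i:v_i^2>\tau\}$ and $k'(\tau)$ is defined likewise from $v'$. The count $k'(\tau)$ is binomial with mean $k(\tau)\le2p_0e^{-\tau/a}$. The expected sum is therefore at most $\int_0^\infty k(\tau)^{1/2}d\tau\le Cp_0^{1/2}$. Average over $v'$. □

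**Proof of Lemma 3.** Under $Q_\theta$, the indicators $I_l$ of the slab set $S$ are independent Bernoulli$(\varpi)$ variables. We first remove a few columns from $S$, so that the rest of $y$ is normal with bounded covariance. We then show that on $\mathcal K$ the removed columns have little effect.

*Step 1: removing columns.* The matrices $I_lx_lx_l^T$ have norm at most $\rho$ and act on a space of dimension at most $p$. Their expected sum has norm at most $Aa$. With $t=e^2Aa$, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives

$$\Pr\{\|X_S\|^2\ge t\}\le p(eAa/t)^{t/\rho}=pe^{-t/\rho}\to0.$$

Hence $\mathcal S=\{S:\|X_S\|^2\le t\}$ has probability at least $1/2$.

Let $H(S)$ be the minimum, over $S',S''\in\mathcal S$, of the number of coordinates at which $S$ differs from both $S'$ and $S''$. Talagrand (1995, Theorem 3.1.1) shows that $\mathbb E2^{H(S)}\le\Pr(\mathcal S)^{-2}$. For a minimizing pair, put $S_1=S\cap(S'\cup S'')$ and $S_2=S\setminus S_1$. With probability at least $1-4e^{-R}$,

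$$\|X_{S_1}\|^2\le2t,\qquad \#S_2\le2R.\tag{15}$$

*Step 2: two functions of the support.* Let $\psi(z)=z^2$ for $|z|\le1$ and $\psi(z)=2|z|-1$ otherwise. Define

$$q_j(S)=\sum_lG_{jl}^2(I_l-\varpi),\qquad Z_1(S)=\lambda\sum_jq_j(S),\qquad Z_2(S)=\lambda\sum_j\psi(q_j(S)).$$

By (11), changing one indicator changes either $Z_1$ or $Z_2$ by at most $2a\rho$. The linear statistic $Z_1$ is centered and has variance at most $C\rho N_1$. Bernstein's inequality and (15) show that, outside probability $Ce^{-R}$,

$$|Z_1(S_1)|\le C\big(\sqrt{RN_1}+R\big).\tag{16}$$

Next, $\mathbb Eq_j^2=\varpi(1-\varpi)\sum_lG_{jl}^4\le C\rho^3$, and

$$\mathbb Eq_j^4\le3(\mathbb Eq_j^2)^2+\rho^4\mathbb Eq_j^2\le C\rho^3\mathbb Eq_j^2.$$

Since $0\le z^2-\psi(z)\le z^4$, it follows that $D^2\,\mathbb EZ_2=\theta_2N\{1+O(\rho^3)\}$.

We bound the fluctuations of $Z_2$ by the entropy method (see Boucheron et al., 2013, Chapters 4 and 6). For a function $F$ of the indicators, let $\partial_lF$ be its value at $I_l=1$ minus its value at $I_l=0$. In one coordinate,

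$$\operatorname{Ent}(e^F)\le\operatorname{Cov}(F,e^F)\le\varpi(\partial F)^2e^{|\partial F|}\,\mathbb Ee^F.$$

Tensorization of entropy then gives, for $|\tau|\le1$,

$$\operatorname{Ent}(e^{\tau Z_2})\le C\tau^2\,\mathbb E\Big\{e^{\tau Z_2}\,\varpi\sum_l(\partial_lZ_2)^2\Big\}.$$

Because $\psi'$ is 2-Lipschitz,

$$\Big|\partial_lZ_2-\lambda\sum_jG_{jl}^2\psi'(q_j)\Big|\le\lambda\sum_jG_{jl}^4\le a\rho^3.$$

Using $\psi'^2\le4\psi$ and (11), we obtain $\varpi\sum_l(\partial_lZ_2)^2\le C\rho^2Z_2+C\rho^3N$.

Let $\chi(\tau)=\log\mathbb Ee^{\tau(Z_2-\mathbb EZ_2)}$. As $\mathbb EZ_2\le CN$, we have shown that

$$(\chi(\tau)/\tau)'\le C\{\max(\chi'(\tau),0)+N\}.$$

The derivative $\chi'(\tau)$ has the sign of $\tau$. Integrating from zero therefore gives $\chi(\tau)\le CN\tau^2$ for $|\tau|\le c$. For $R\le N$, Markov's inequality with $\tau=\pm c\sqrt{R/N}$ yields $|Z_2-\mathbb EZ_2|\le C\sqrt{RN}$ outside probability $2e^{-R}$.

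On (15) we have $|q_j(S_1)|\le C\rho\le1$, so $Z_2(S_1)=\lambda|q(S_1)|^2$. Hence, for $R\le N$ and outside probability $Ce^{-R}$,

$$\lambda D^2|q(S_1)|^2=\theta_2N+O\big(\sqrt{RN}+\rho^3N\big).\tag{17}$$

*Step 3: the normal part.* Fix $S$ satisfying (15) and (16), and also (17) when proving (10). Write $y=y_1+Xb$, where $b$ is supported on $S_2$ with $\mathrm N(0,D)$ entries, and

$$y_1\sim\mathrm N(0,V),\qquad V=I_n+wXX^T+DX_{S_1}X_{S_1}^T,\qquad\|V\|\le C.$$

The vector $X^Ty_1$ has covariance $\Omega=X^TVX\preceq CG$, and

$$d_j:=\Omega_{jj}-s_j^2=Dq_j(S_1)+\lambda\Delta_1(G^2)_{jj}.$$

Evaluating $U$ at $y_1$, we have

$$\mathbb EU=DZ_1(S_1)+\Delta_1N_1,\qquad \operatorname{Var}U+\mathbb E|\nabla U|^2=\lambda^2\sum_{j,l}(2\Omega_{jl}^2+4G_{jl}\Omega_{jl})\le CN_1.$$

The last inequality holds because entrywise products preserve the order $\preceq$ among positive semidefinite matrices.

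Let $H_k(z;v)$ be the monic Hermite polynomial for variance $v$. Then

$$H_4(z;s_j^2)=H_4(z;\Omega_{jj})+6d_jH_2(z;\Omega_{jj})+3d_j^2,\qquad H_3(z;s_j^2)=H_3(z;\Omega_{jj})+3d_jz.$$

Hermite orthogonality gives $\mathbb ET=\lambda|d|^2$, together with

$$\operatorname{Var}T=\frac{\lambda^2}9\sum_{j,l}(24\Omega_{jl}^4+72d_jd_l\Omega_{jl}^2),\qquad \mathbb E|\nabla T|^2=\frac{16\lambda^2}9\sum_{j,l}G_{jl}(6\Omega_{jl}^3+9d_jd_l\Omega_{jl}).$$

By the same ordering property and (11), both quantities are at most $C(N+\rho\lambda|d|^2)$. Under the hypothesis of (10),

$$\lambda\sum_j\{\lambda\Delta_1(G^2)_{jj}\}^2\le a\rho\Delta_1^2N_1\le aR.$$

Combining this with (17) and the Cauchy–Schwarz inequality, we find

$$\mathbb ET=\theta_2N+O\big(\sqrt{RN}+\rho^3N\big),\qquad \operatorname{Var}T+\mathbb E|\nabla T|^2\le CN.$$

Let $\mathcal A$ be the set of $y'\in\mathcal K$ at which $|U-\mathbb EU|$ and $|\nabla U|$ are at most $C\sqrt{N_1}$. When proving (10), require also that $|T-\mathbb ET|$ and $|\nabla T|$ are at most $C\sqrt N$. We have $\Pr(y_1\notin\mathcal K)\le2pe^{-c/\rho}\to0$, so $\Pr(y_1\in\mathcal A)\ge1/2$ if $C$ is large. By the Gaussian isoperimetric inequality, outside probability $e^{-R}$ there is a point $y'\in\mathcal A$ with $|y_1-y'|\le C\sqrt R$. Also, $\mathbb Ee^{\|b\|_1}\le C^{2R}$, so $\|b\|_1\le CR$ outside probability $e^{-R}$.

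*Step 4: restoring the columns.* If $y\in\mathcal K$, every coordinate of $X^T(y-y')$ is at most 2 in absolute value. Therefore

$$|y-y'|^2=(y_1-y')^T(y-y')+b^TX^T(y-y')\le C\sqrt R\,|y-y'|+2\|b\|_1,$$

and so $|y-y'|\le C\sqrt R$. The Hessians of $U$ and $T$ are $2\lambda XX^T$ and $4\lambda\sum_j(u_j^2-s_j^2)x_jx_j^T$. Both have bounded norm on the convex set $\mathcal K$. Taylor's theorem at $y'$ gives

$$|U(y)-U(y')|\le C\big(\sqrt{RN_1}+R\big)$$

and, under the hypothesis of (10), $|T(y)-T(y')|\le C\sqrt{RN}$. Together with Step 3 and (16), these bounds prove (9) and (10). □

**Proof of Theorem 1.** By Lemma 2 we may work under $Q_0=Q_{g_0}$. Let $\Lambda$ be the prior law of $\theta$, and put

$$R_0=1+\rho^2N,\qquad r(\theta)^2=\max(N_1\Delta_1^2,\ N\Delta_2^2).$$

We have $R_0=o(N)$. By (3) and (11), $N_1/\log p\to\infty$.

*Step 1: the parametrization.* We have $\varpi^*\le3\lambda\le3/4$ and $\theta_2^*=(1-\varpi^*)\theta_1^*W^*$. Thus $\theta_1^*$ and $\theta_2^*$ are bounded away from zero and infinity. The map (8) has Jacobian $\varpi D^2/\lambda^2$, and its inverse is

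$$D=\mu+\lambda\theta_2/\mu,\qquad \varpi=\mu/D,\qquad\text{where }\mu=\lambda\theta_1-w.$$

For large $n$, a fixed small ball about $\theta^*$ therefore lies in the range of (8). On this ball,

$$|\varpi/\varpi^*-1|+|W/W^*-1|\le C(|\Delta_1|+|\Delta_2|+w/\lambda).\tag{18}$$

For a small constant $c_1>0$, we have $\varpi\asymp\lambda$ on the strip $|\Delta_1|\le c_1$. The density of $\Lambda$ is at most $C\lambda$ on this strip and at least $c\lambda$ near $\theta^*$. In particular, the set $\mathcal N=\{r\le1\}$ has $\Lambda(\mathcal N)\ge c\lambda(N_1N)^{-1/2}$.

*Step 2: the denominator.* For $\theta\in\mathcal N$, both $g_0$ and the two-component law have even moments at most $\lambda(Bk)^{k/2}$, for a fixed $B$. Their differences satisfy $\delta_2=|\Delta_1|$ and $\delta_4\le C(|\Delta_1|+|\Delta_2|)$. Lemma 1 gives

$$\mathrm{KL}(Q_0,Q_\theta)\le CR_0,\qquad\theta\in\mathcal N.\tag{19}$$

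By convexity, the same bound holds for the $\Lambda$-average of $Q_\theta$ over $\mathcal N$. The positive part of a log-likelihood ratio has mean at most $\mathrm{KL}+1$. Hence, for any fixed large $L$, with $Q_0$-probability at least $1-C/L$,

$$\int\frac{dQ_\theta}{dQ_0}\,d\Lambda\ge\Lambda(\mathcal N)e^{-LR_0}.\tag{20}$$

*Step 3: a typical set.* With $C'$ twice the constant of Lemma 3, define

$$\mathcal B=\left\{y\in\mathcal K:\ |U|\le C'\sqrt{LR_0N_1},\ \ |T-\theta_2^*N|\le C'\sqrt{LR_0N}\right\}.$$

Note that $\rho^3N\le\sqrt{R_0N}$. Lemma 3 with $R=LR_0$ gives $Q_{\theta^*}(\mathcal K\setminus\mathcal B)\le Ce^{-LR_0}$. Any event $E$ satisfies

$$Q_0(E)\le\frac{\mathrm{KL}(Q_0,Q_{\theta^*})+\log2}{\log\{1/Q_{\theta^*}(E)\}},$$

so (19) yields $Q_0(\mathcal K\setminus\mathcal B)\le C/L$.

Under $Q_0$, $u_j=\sum_lG_{jl}\beta_l+x_j^T\varepsilon$. For $|\tau|\le1/\rho$, symmetry and (5) give $\mathbb Ee^{\tau G_{jl}\beta_l}\le1+C\lambda\tau^2G_{jl}^2$. Hence $\mathbb Ee^{\tau u_j}\le e^{C\rho\tau^2}$ by (11), and $Q_0(\mathcal K^c)\le2pe^{-c/\rho}\to0$. The event $\mathcal E$ on which $y\in\mathcal B$ and (20) holds thus has $Q_0(\mathcal E^c)\le C/L+o(1)$.

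*Step 4: tests.* Take the constant $A$ in Lemma 3 so large that $\varpi\ge A\lambda$ implies $\Delta_1\ge1$. Suppose first that $\varpi\le A\lambda$, so that $\Delta$ is bounded. Let $r^2\ge MR_0$, with $M$ large depending on $L$.

If $r^2=N_1\Delta_1^2$, then $|U-\Delta_1N_1|\ge r\sqrt{N_1}/2$ on $\mathcal B$, and $r\le C\sqrt{N_1}$. If instead $r^2=N\Delta_2^2$, then $|T-\theta_2N|\ge r\sqrt N/2$ on $\mathcal B$, while $r\le C\sqrt N$ and $\rho\Delta_1^2N_1\le\rho r^2$. Apply (9) in the first case and (10) in the second, with $R=\eta r^2$ for a small constant $\eta>0$. In both cases,

$$Q_\theta(\mathcal B)\le Ce^{-\eta r^2}.\tag{21}$$

Now suppose that $\varpi>A\lambda$. The set $\mathcal B'=\{y\in\mathcal K:U\le C'\sqrt{LR_0N_1}\}$ is symmetric and convex, and contains $\mathcal B$. Adding an independent centered normal vector to a centered normal vector cannot increase the probability of such a set (Anderson, 1955). Coupling the slab sets monotonically, we see that $Q_\theta(\mathcal B')$ is nonincreasing in $\varpi$ for fixed $W$. At $\varpi=A\lambda$, (9) bounds it by $Ce^{-cN_1}$. Combined with (21), this gives

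$$Q_\theta(\mathcal B)\le Ce^{-cN_1}\qquad\text{whenever }|\Delta_1|>c_1.\tag{22}$$

*Step 5: conclusion.* We finish with the argument of Schwartz (1965). By (20), every parameter set $F$ satisfies

$$\mathbb E_{Q_0}\{1_{\mathcal E}\,\Pi(F\mid y)\}\le\frac{e^{LR_0}}{\Lambda(\mathcal N)}\int_FQ_\theta(\mathcal B)\,d\Lambda.$$

For $F=\{|\Delta_1|>c_1\}$, (22) bounds the right side by $C\lambda^{-1}N_1e^{LR_0-cN_1}$. This is $o(\lambda)$, because $\lambda\ge1/p$ and $R_0+\log p=o(N_1)$.

For $F=\{|\Delta_1|\le c_1,\ r^2\ge MR_0\}$, use (21) and the density bound of Step 1, and change variables to $(\sqrt{N_1}\Delta_1,\sqrt N\Delta_2)$. The right side is at most $Ce^{(L-\eta M/2)R_0}$, which is below $1/L$ for large $M$.

Outside these two sets, $|\Delta_1|+|\Delta_2|\le2\sqrt M(N^{-1/2}+\rho)$. Since $L$ is arbitrary, (18) proves (i).

The ratio $\varpi/\varpi^*$ is bounded on the strip. Off the strip it is at most $C/\lambda$, and the posterior mass there is $o_p(\lambda)$. Hence (i) implies $\mathbb E(\varpi\mid y)/\varpi^*\to1$. Finally, the uniform prior gives $\mathbb E(\varpi\mid y)=\{\mathbb E(\#\alpha\mid y)+1\}/(p+2)$, and $p^*\asymp p_0\to\infty$. This proves (ii). □

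**Proof of Theorem 2.** (i) Choose $b>0$ with $b^2/3=(W_1+W_2)/2$. Let $\beta$ have $p_0$ entries equal to $b$. Let $\beta'$ have $p_0'=\lfloor(1-\delta)p_0\rfloor\ge(1-2\delta)p_0$ entries equal to $b(p_0/p_0')^{1/2}$. All other entries are zero. For small $c$, both vectors satisfy (4)–(6).

Their symmetrized empirical laws have the same second moment, and $\delta_k\le C^k\delta$ for every $k$. Lemma 1 bounds the divergence between the two i.i.d. models by $CN\delta^2\le Cc^2$. By Pinsker's inequality and Lemma 2, $\mathrm{TV}(P_\beta,P_{\beta'})\le1/3$ for small $c$ and large $n$. The effective model sizes are $3p_0$ and $3p_0'$, and no number is within relative error $\delta/2$ of both. The two error probabilities therefore sum to at least $2/3$.

(ii) The vector $\beta'$ has at most $p_0$ nonzero entries, their number is of order $p_0$, and their magnitude is bounded away from zero and infinity. Lemma 2 thus applies to both $\beta_0$ and $\beta'$. Their second moments agree, and their fourth moments agree up to a factor $1+O(1/p_0)$. Lemma 1 bounds the divergence between the i.i.d. models by $C(N/p_0^2+\rho^2N)$. This tends to zero by (11) and the hypothesis. □

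**Proof of Corollary 1.** We have $\rho\asymp n/p_0$, so (3) holds, and $n\le p$ for large $n$. With probability tending to one, $\|C_n\|\le Cp/n$ (Vershynin, 2018, Theorem 4.4.5), which gives (4). Since $r_{jj}=1$ and $\mathbb Er_{jk}^4\le3/n^2$ for $j\ne k$,

$$N=\lambda^2\rho^4p+O_p(n^2/p_0^2),\qquad \lambda^2\rho^4p\asymp\frac{n^4}{p\,p_0^2}.$$

We pass from fixed to random coefficients by invariance, as Dicker and Erdogdu (2016) do for variance estimation. Let $O$ be an independent uniform signed permutation matrix. Then $(XO,\,XO\beta_0+\varepsilon)$ has the same law as $(X,\,X\beta_0+\varepsilon)$. For any response, the posterior of $(\varpi,W,\#\alpha)$ is the same under the designs $XO$ and $X$. The first assertion follows by applying Theorem 1 conditionally on $X$.

If $n^4/(pp_0^2)$ is bounded, then $N\le C$ with probability tending to one. Apply Theorem 2(i) conditionally on $X$, with a small fixed $\delta$. The largest error probability over the arrangements of the two vectors is at least the average, which proves the second assertion. □
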